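# Local linear regression for a functional predictor without regularization: consistency for independent log-concave scores and lower bounds in the Gaussian case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local linear estimators for a functional covariate regularize the local slope, since otherwise the fitted hyperplane passes through all the local data. We study what can be achieved, with a compactly supported kernel, when this step is omitted and the interpolating slope of smallest norm is used. If the predictor has infinitely many independent scores with log-concave densities and the regression function is continuous, then at almost every point suitable bandwidths make the estimator consistent. This covers every infinite-dimensional Gaussian process. If the predictor is Gaussian, with eigenvalues $\lambda_j$ such that $j^{\alpha_0}\lambda_j$ decreases up to a constant factor for some $\alpha_0>1$, then at almost every point no deterministic bandwidths give a conditional variance $o_P((\log n)^{-1/2})$. For polynomial and stretched exponential eigenvalues the order $(\log n)^{-1/2}$ is attained, and we find the best constant.

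**Keywords:** Functional data, local linear regression, interpolation, benign overfitting, small ball probability, lower bound.

**AMS Classification:** 62G08 (62R10)

## 1 Introduction

We consider the regression model
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ are independent, fully observed copies of a random element $X$ of $L^2[0,1]$. The errors are independent of each other and of the $X_i$, with mean zero and variance $\sigma^2\in(0,\infty)$. Local linear estimation of $m(x)$ starts from the criterion
$$\mathrm{WSE}(a,b)=\sum_{i=1}^n\big(Y_i-a-\langle b,X_i-x\rangle\big)^2K(\|X_i-x\|/h).\tag{1}$$

Baíllo and Grané (2009) discard the direct minimization of (1), because a slope $b\in L^2[0,1]$ can fit every observation near $x$. They restrict $b$ to the first $J$ elements of a basis. Later work also regularizes: see Barrientos-Marin, Ferraty and Vieu (2010), Berlinet, Elamine and Mas (2011), Ferraty and Nagy (2022) and Jirak, Kneip, Meister and Pahl (2025). Here we ask whether the cut-off $J$ can be removed, and at what cost.

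The theory of the linear model suggests that it cannot. Bartlett, Long, Lugosi and Tsigler (2020) show that, among eigenvalues $j^{-\alpha}\log^{-\beta}(j+1)$, minimum norm interpolation is benign only for $\alpha=1$ and $\beta>1$. This excludes Brownian motion. Among local methods in $\mathbb R^p$, linear interpolation on simplices has asymptotic error at most $2\sigma^2/(p+2)$, but is not consistent (Belkin, Hsu and Mitra 2018). Consistent local interpolation is obtained with singular kernels (Devroye, Györfi and Krzyżak 1998, Chhor, Sigalla and Tsybakov 2022). There the polynomial fitted at a typical point does not pass through the local data.

We prove that localization alone makes minimum norm interpolation consistent for predictors with independent log-concave scores, however fast their variances decrease. The reason is that, conditionally on a small ball, the predictor spreads over a growing number of directions. In the Gaussian case, under the eigenvalue condition (A4) below, we also prove that the variance cannot be of smaller order than $(\log n)^{-1/2}$. For Brownian motion and Lipschitz $m$, at almost every $x$, the smallest error over deterministic bandwidths is asymptotic to $\sigma^2/(2\sqrt{\log n})$. The lower bounds concern this estimator and are not minimax bounds.

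Section 2 defines the estimator and Section 3 states the general results. Section 4 gives the optimal bandwidth in two Gaussian models. All the proofs are in the Appendix.

## 2 Local linear interpolation for functional data

### 2.1 Choosing the functional parameter $b$

Suppose that $K$ is positive on $[0,1]$ and zero elsewhere. Let $X_1,\dots,X_N$ be, after relabelling, the observations with $\|X_i-x\|\le h$. Under the assumptions of Section 3 they are almost surely affinely independent, so the minimum of (1) is zero. We take the minimizer $(\hat a,\hat b)$ with the smallest $\|\hat b\|$ and put $\hat m(x):=\hat a$.

The slope $\hat b$ lies in the span of the differences $X_i-X_j$. Hence the fitted function takes the same value at $x$ as at the projection of $x$ on the affine hull of $X_1,\dots,X_N$. This gives
$$\hat m(x)=\sum_{i=1}^Nw_iY_i,\qquad \mathbf w=\arg\min\Big\{\Big\|\sum_{i=1}^Nw_i(X_i-x)\Big\|^2:\ \sum_{i=1}^Nw_i=1\Big\}.\tag{2}$$
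These are the weights used by Roweis and Saul (2000) for locally linear embedding.

### 2.2 The error of the estimator

Write $\mathbf X$ for the sample of predictors and $V_n:=\sum_iw_i^2$. Then
$$\mathrm{MSE}_n:=E\big((\hat m(x)-m(x))^2\mid\mathbf X\big)=\sigma^2V_n+\Big(\sum_iw_im(X_i)-m(x)\Big)^2.\tag{3}$$
A lower bound for $V_n$ therefore applies to every $m$, even to $m=0$. If $N=0$ the estimator is undefined and we set $V_n=\mathrm{MSE}_n=\infty$.

Bandwidths $h=h_n$ are deterministic, but may depend on $x$ and on the law of $X$. We describe them by the expected number of neighbours
$$k:=n\varphi_x(h),\qquad \varphi_x(h):=P\{\|X-x\|\le h\}.$$

## 3 Asymptotic behaviour

We begin with the hypotheses for consistency.

**(A1)** The kernel $K$ is positive on $[0,1]$ and zero elsewhere.

**(A2)** $X=\sum_{j\ge1}\zeta_je_j$, where $\{e_j\}$ is an infinite orthonormal system and the scores $\zeta_j$ are independent, with log-concave densities $f_j$.

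**(A3)** $x=\sum_jx_je_j$, each $x_j$ is interior to the support of $f_j$, and $\varphi_x(h)>0$ for all $h>0$.

Condition (A2) holds for every centred infinite-dimensional Gaussian element. With uniform scores it also allows trajectories with uniformly bounded derivatives, as assumed by Baíllo and Grané. Condition (A3) holds for almost every $x$ with respect to the law of $X$.

Let $P_h$ be the law of $X$ given $\|X-x\|\le h$, with expectation $E_h$ and variance $\mathrm{Var}_h$. We measure the local dimension by
$$d(h):=T/s,\qquad T:=E_h\|X-E_hX\|^2,\qquad s:=E_h\big(h^2-\|X-x\|^2\big).$$

**Theorem 1:** *Under (A1)–(A3), $d(h)\to\infty$ as $h\to0$. If $h\to0$, $k\to\infty$ and $k/d(h)\to0$, then*
$$V_n=O_P\big(1/k+k/d(h)\big).$$
*If, in addition, $m$ is Lipschitz near $x$, then $\mathrm{MSE}_n=\sigma^2V_n+O_P(h^2)$. If $m$ is only continuous at $x$ and $k^2=O(d(h))$, then $\mathrm{MSE}_n\to0$ in probability. Bandwidths satisfying all these conditions exist.*

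For the lower bounds we add two hypotheses.

**(A4)** $\zeta_j\sim N(0,\lambda_j)$ with $\lambda_1\ge\lambda_2\ge\dots>0$. There are $\alpha_0>1$ and $C_0$ such that $\lambda_j\le C_0(i/j)^{\alpha_0}\lambda_i$ for all $i\le j$.

**(A5)** The numbers $z_j:=x_j/\sqrt{\lambda_j}$ satisfy $r^{-1}\sum_{j\le r}z_j^2\to1$ as $r\to\infty$.

By the strong law of large numbers, (A5) holds for almost every $x$. For $t\ge0$ put $g_j=t\lambda_j/(1+t\lambda_j)$ and
$$D(t)=\sum_jg_j,\qquad A(t)=\sum_jg_j^2,\qquad B(t)=\sum_jg_j^2(1-g_j)z_j^2.$$
For $t>0$ define
$$\kappa(t)=\frac{AB}{(A+2B)D^2},\qquad \ell(t)=\frac12\int_0^t\big(A(r)+2B(r)\big)\frac{dr}r.$$
Let $t_n$ solve $\ell(t_n)=\log n$, and write $D_n=D(t_n)$ and $\kappa_n=\kappa(t_n)$.

**Theorem 2:** *Let (A1)–(A5) hold.*

*(i) If $k\to\infty$ and $k/D_n\to0$, then*
$$V_n=(1+o_P(1))\,(1/k+\kappa_nk).$$
*If also $m$ is Lipschitz near $x$, then $\mathrm{MSE}_n=\sigma^2V_n+O_P(D_n/t_n)$.*

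*(ii) There are $M,c>0$ such that, whenever $k\to\infty$, with probability tending to one,*
$$V_n\ge c\,(1/k+\kappa_nk)\ \text{ if }k\le MD_n,\qquad V_n\ge c\ \text{ if }k>MD_n.$$

*(iii) There are $c>0$ and an infinite set of sample sizes along which, for every bandwidth sequence,*
$$P\big\{V_n\ge c/\sqrt{\log n}\big\}\to1.$$

The bound in Theorem 1 has the same shape as the variance bound of Bartlett et al. (2020), with $d(h)$ in place of their effective rank. Here the large effective rank is created by the shrinking bandwidth. Part (iii) of Theorem 2 limits this effect, even for arbitrarily smooth curves.

## 4 Choosing the bandwidth in two Gaussian models

In both models $X$ is centred Gaussian with nonincreasing eigenvalues, and (A4) holds.

**Model 1** (Polynomial decay): $\lambda_j\sim Cj^{-\alpha}$ with $\alpha>1$. Put $\theta=1-1/\alpha$.

**Model 2** (Stretched exponential decay): $\lambda_j=\exp(-j^\gamma)$ with $0<\gamma<1$. Put $\theta=(1+\gamma)^{-1/2}$.

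**Corollary:** *Assume (A1) and either model. The following statements hold for almost every $x$.*

*(i) For every bandwidth sequence, every $m$ and every $\varepsilon>0$,*
$$P\big\{\mathrm{MSE}_n\ge(1-\varepsilon)\,\theta\sigma^2/\sqrt{\log n}\big\}\to1.$$

*(ii) Let $k\sim2\theta^{-1}\sqrt{\log n}$. Then $\sqrt{\log n}\,V_n\to\theta$ in probability. If $m$ is Lipschitz near $x$, then $\sqrt{\log n}\,\mathrm{MSE}_n\to\theta\sigma^2$ in probability in Model 2, and in Model 1 with $\alpha>3/2$. For such $m$, in Model 1 with $\alpha\le3/2$, $\mathrm{MSE}_n=O_P((\log n)^{1-\alpha})$.*

*(iii) In Model 1, with $m$ Lipschitz near $x$, $\mathrm{MSE}_n\to0$ in probability if and only if $k\to\infty$ and $k/\log n\to0$.*

Brownian motion has $\alpha=2$. So does the predictor simulated by Baíllo and Grané, if its series is continued beyond the fiftieth term. In both cases the optimal number of neighbours is asymptotic to $4\sqrt{\log n}$.

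For Lipschitz $m$, the usual bound for the kernel estimator is $O_P(h^2+1/k)$. By (6) below, its best order in Model 1 is $(\log n)^{1-\alpha}$. The unregularized estimator therefore attains this order if and only if $\alpha\le3/2$.

## Appendix

We first state the known results that we use.

**Log-concavity** (Borell 1974): *Under (A2) the law $\mu$ of $X$ satisfies $\mu(F)\ge\mu(F_1)^r\mu(F_2)^{1-r}$ for $0<r<1$ and Borel sets with $F\supset rF_1+(1-r)F_2$.* In particular, linear forms are log-concave under $P_h$. A real variable $W$ with a log-concave density has $EW^4\le C(EW^2)^2$, and its density is at most $(\mathrm{Var}\,W)^{-1/2}$ (Lovász and Vempala 2007).

**Hargé's inequality** (Hargé 2004): *Let $Z$ be a centred Gaussian vector in $\mathbb R^p$, and let $W$ have a log-concave density with respect to the law of $Z$. Then $E\Psi(W-EW)\le E\Psi(Z)$ for convex $\Psi$.*

**Gaussian matrices** (Gordon 1985, and the Gaussian Poincaré inequality): *If $\Gamma$ has $N$ rows and independent entries $\Gamma_{ij}\sim N(0,a_j)$, then $E\|\Gamma\|\le(\sum_ja_j)^{1/2}+(N\max_ja_j)^{1/2}$ and $\mathrm{Var}\|\Gamma\|\le\max_ja_j$.*

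**Vapnik–Chervonenkis bound** (see Vershynin 2018): *Over a class of sets of VC dimension $v$, the empirical frequencies from $N$ independent observations differ from the probabilities by at most $C\sqrt{v/N}+O_P(N^{-1/2})$, uniformly in the law and the class.*

We write $\xi=X-E_hX$, $\delta=E_hX-x$ and
$$\kappa^*(h)=\mathrm{Var}_h\langle\xi,\delta\rangle/T^2.$$
The symbol $\|\cdot\|_r$ denotes the $L^r$ norm of a random variable. The constants $c,C>0$ are absolute in Lemmas 1 and 2. Afterwards they may depend on $x$ and the eigenvalues.

In Lemmas 2 and 4, $N$ is nonrandom, $X_1,\dots,X_N$ are independent with law $P_h$, and $V=\|\mathbf w\|^2$. This is the situation of Section 2 conditionally on $N$. If $k\to\infty$, then $N/k\to1$ in probability, so the lemmas apply to $V_n$.

**Lemma 1:** *Assume (A2) and (A3), and let $r\ge1$.*

*(i) If $f$ is 1-Lipschitz on the ball of centre $x$ and radius $h$, then $\|f(X)-E_hf\|_r\le C\sqrt{rs}$ under $P_h$.*

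*(ii) $\big\|\,\|\xi\|^2-T\big\|_r\le C(\sqrt{rsT}+rs)$ and $\kappa^*(h)\le C(d(h)^{-1}+d(h)^{-2})$.*

*(iii) $d(h)\to\infty$ as $h\to0$.*

**Proof of Lemma 1:** (i) We use the uniform convexity argument of Gromov and Milman (1987), in the form given by Arias-de-Reyna, Ball and Villa (1998). Put $S=h^2-\|X-x\|^2$. By Borell's inequality and the convexity of the squared norm, $y\mapsto P_h\{S\ge y\}$ is log-concave. It equals 1 at $0$ and is at most $1/2$ at $2s$. Hence
$$P_h\{S\ge y\}\le2\cdot2^{-y/(2s)},\qquad y\ge0.$$
Let $F_1,F_2$ be subsets of the ball at distance at least $y$. By the parallelogram law, $S\ge y^2/4$ on $(F_1+F_2)/2$. Thus
$$P_h(F_1)P_h(F_2)\le P_h\{S\ge y^2/4\}^2\le4\cdot2^{-y^2/(4s)}.$$
Taking level sets of $f$ gives sub-Gaussian tails about its median, and (i) follows.

(ii) With $W=\|\xi\|-E_h\|\xi\|$ we have $\|\xi\|^2-T=W^2-E_hW^2+2W\,E_h\|\xi\|$. So (i) gives the first bound. The second follows from the first, from $E_hS^2\le Cs^2$, and from the identity
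$$2\langle\xi,\delta\rangle=h^2-\|\delta\|^2-S-\|\xi\|^2.$$

(iii) Fix $j$. The density $f_j$ is positive and continuous at $x_j$, so for small $h$ it varies by a factor at most 2 on $[x_j-h,x_j+h]$. Under $P_h$, given the other scores, $\zeta_j$ has density proportional to $f_j$ on an interval centred at $x_j$. The squared half-length of this interval is
$$S_j=h^2-\sum_{l\ne j}(\zeta_l-x_l)^2\ge S.$$
The conditional density is at least half the uniform one, so the conditional variance is at least $S_j/6$. Hence $\mathrm{Var}_h\zeta_j\ge s/6$ for small $h$. Summing over any fixed number of indices shows that $T/s\to\infty$. □

**Lemma 2:** *Assume (A2) and (A3), and let $N\to\infty$. If $N/d(h)\to0$, then*
$$V=(1+o_P(1))\big(1/N+N\kappa^*(h)\big).$$
*If $N/d(h)\le M'$, then $V\ge c(M')(1/N+N\kappa^*(h))$ with probability tending to one.*

**Proof of Lemma 2:** Let $\mathbf G=(\langle\xi_i,\xi_j\rangle)_{i,j\le N}$, and let $\Delta$ be the $L^N$ norm of the operator norm $\|\mathbf G-T\mathbf I\|$. We bound $\Delta$ by decoupling, as in Vershynin (2012). By Lemma 1(ii), the diagonal contributes at most $CN^{1/N}(\sqrt{NsT}+Ns)$.

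The off-diagonal part is four times the average, over all $F\subset\{1,\dots,N\}$, of the blocks $\mathbf G_{F,F^c}$ padded with zeros. Condition on $(\xi_j)_{j\notin F}$. For unit vectors $\mathbf y,\mathbf y^*$, Lemma 1(i) and independence show that $\mathbf y'\mathbf G_{F,F^c}\mathbf y^*$ is sub-Gaussian with variance factor $Cs\|\mathbf G_{F^c,F^c}\|$. A union bound over two $1/4$-nets, each of at most $9^N$ points, bounds the conditional $L^N$ norm of $\|\mathbf G_{F,F^c}\|$ by $C(Ns\|\mathbf G_{F^c,F^c}\|)^{1/2}$. Therefore
$$\Delta\le C(\sqrt{NsT}+Ns)+C\sqrt{Ns(T+\Delta)},$$
which gives $\Delta\le C(\sqrt{NsT}+Ns)$. By Markov's inequality, with probability at least $1-2^{-N}$,
$$\|\mathbf G/T-\mathbf I\|\le C\big(\sqrt{N/d(h)}+N/d(h)\big).\tag{4}$$

Put $\eta_i=\langle\xi_i,\delta\rangle$ and $\mathbf\Pi=\mathbf I-\mathbf 1\mathbf 1'/N$. The normal equations of (2) are $\mathbf\Pi(\mathbf G\mathbf w+\boldsymbol\eta)=0$. With $\mathbf w^0=\mathbf 1/N-\mathbf\Pi\boldsymbol\eta/T$, they give
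$$\|\mathbf w-\mathbf w^0\|=\|\mathbf\Pi(\mathbf G/T-\mathbf I)\mathbf w\|\le\|\mathbf G/T-\mathbf I\|\,\|\mathbf w\|.$$
The $\eta_i$ are centred and log-concave, so their kurtosis is bounded. Chebyshev's inequality yields
$$\|\mathbf w^0\|^2=1/N+\|\mathbf\Pi\boldsymbol\eta\|^2/T^2=(1+o_P(1))\big(1/N+N\kappa^*(h)\big).$$
Both claims now follow from (4). □

From now on (A2)–(A5) are in force. The $g_j$ decrease in $j$, and each tends to 1 as $t\to\infty$. Summation by parts and (A5) give the first of the relations
$$\sum_jg_j^rz_j^2\sim\sum_jg_j^r\quad(r=1,2,3),\qquad B\le(1+o(1))A,\qquad A\asymp D\to\infty.\tag{5}$$
The second follows from the first. For the third, let $j_t$ be the number of indices with $t\lambda_j\ge1$. Then $D\ge A\ge j_t/4$, while (A4) gives $D\le j_t+t\sum_{j>j_t}\lambda_j\le C(j_t+1)$.

Next we use exponential tilting, the standard tool for small ball probabilities (see Lifshits 1997). Put $Q=\|X-x\|^2$, and let $\tilde P_t$ have density proportional to $e^{-tQ/2}$ with respect to $\mu$. Under $\tilde P_t$ the variables $\zeta_j-x_j$ are independent and normal, with means and variances
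$$\tilde\delta_j=-(1-g_j)x_j,\qquad v_j=\lambda_j(1-g_j).$$
For $t>0$ we have $v_j=g_j/t$. The function $u(t):=\tilde E_tQ=\sum_j(v_j+\tilde\delta_j^2)$ decreases to 0, with $u'=-(A+2B)/t^2$. By (5), $u(t)\asymp D/t$ as $t\to\infty$. Differentiation shows that
$$\ell(t)=-\log Ee^{-tQ/2}-tu(t)/2.$$
For small $h$, define $t=t(h)$ by $u(t)=h^2$.

**Lemma 3:** *As $h\to0$, with $t=t(h)$,*
$$-\log\varphi_x(h)=\ell(t)+\tfrac12\log A(t)+O(1),\tag{6}$$
$$d(h)\ge cD(t),\qquad \sqrt{\kappa^*(h)}=(1+o(1))\sqrt{\kappa(t)}+o(1/D(t)).\tag{7}$$
*Moreover, for small $h$ and all $b=\sum_jb_je_j$,*
$$\mathrm{Var}_h\langle b,X\rangle\ge c_1\sum_jv_jb_j^2,\qquad \sum_j(\delta_j-\tilde\delta_j)^2/v_j\le C_1,\tag{8}$$
*with constants $0<c_1\le1$ and $C_1<\infty$.*

**Proof of Lemma 3:** Under $\tilde P_t$ write $\zeta_j-x_j=\tilde\delta_j+\sqrt{v_j}Z_j$, with independent standard normal $Z_j$. Put $\beta_j=t\sqrt{v_j}\,\tilde\delta_j$, so that $\sum_j\beta_j^2=B$. Put $\varsigma^2=2A+4B$ and
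$$U=\frac{t(Q-h^2)}\varsigma=\frac1\varsigma\sum_j\big(g_j(Z_j^2-1)+2\beta_jZ_j\big).$$
Let $L=\sum_ja_jZ_j$ be a standardized linear form in $X$, with $\sum_ja_j^2=1$, and let $\rho=2\varsigma^{-1}\sum_ja_j\beta_j$. For large $t$, (5) gives $\varsigma^2\le7A$. Hence $1-\rho^2\ge2A/\varsigma^2\ge2/7$.

The function $\psi(\omega,y)=\tilde E_te^{i\omega L+iyU}$ equals
$$\prod_j\frac{e^{-iyg_j/\varsigma}}{(1-2iyg_j/\varsigma)^{1/2}}\exp\Big(-\frac{(\omega a_j+2y\beta_j/\varsigma)^2}{2(1-2iyg_j/\varsigma)}\Big).$$
Since $g_j\le1$ and $\varsigma\to\infty$, expanding the logarithm gives, for fixed $\omega,y$ and uniformly in $L$,
$$\psi(\omega,y)=\exp\big(-(\omega^2+2\rho\omega y+y^2)/2\big)+o(1).$$
The inequality $\log(1+rg_j^2)\ge g_j^2\log(1+r)$, for $r\ge0$, gives for large $t$ the integrable bound
$$|\psi(\omega,y)|\le(1+4y^2/\varsigma^2)^{-A/4}\le(1+y^2/14)^{-2}.$$

The density of $P_h$ with respect to $\tilde P_t$ is proportional to $\chi(U)$, where $\chi(r)=e^{\varsigma r/2}1_{\{r\le0\}}$. Fourier inversion and dominated convergence give
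$$\frac\varsigma2\tilde E_t\big(e^{i\omega L}\chi(U)\big)=\frac1{2\pi}\int\frac{\psi(\omega,y)}{1-2iy/\varsigma}\,dy=\frac{e^{-\omega^2(1-\rho^2)/2}}{\sqrt{2\pi}}+o(1).\tag{9}$$
Since $\varphi_x(h)=e^{-\ell(t)}\tilde E_t\chi(U)$, the case $\omega=0$ proves (6). The bound on $\psi$ also shows that $U$ has a uniformly bounded density. Therefore
$$s=\frac\varsigma t\,\frac{\tilde E_t(|U|\chi(U))}{\tilde E_t\chi(U)}\le\frac Ct.$$

By (9), along any sequence on which $\rho$ converges to some $\rho_0$, the law of $L$ under $P_h$ tends to $N(0,1-\rho_0^2)$. These laws are log-concave. Tightness and the density bound imply bounded variances and means, and hence bounded fourth moments. So the first two moments converge. As the sequence was arbitrary,
$$E_hL=o(1),\qquad \mathrm{Var}_hL=(1+o(1))(1-\rho^2)\tag{10}$$
uniformly in $L$. This proves (8), and shows that the last sum in (8) is $o(1)$.

For $L=Z_j$ the correlation is $\rho_j=2\beta_j/\varsigma$, and $\sum_j\rho_j^2\le1$. Since $v_j\le1/t$, (10) gives $T\sim D/t$. Hence $d(h)\ge cD$.

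For the form in the direction $\tilde\delta$ we have $\rho^2=4B/\varsigma^2$. Thus
$$\mathrm{Var}_h\langle\xi,\tilde\delta\rangle\sim\frac B{t^2}\,\frac A{A+2B}.$$
Finally, $\mathrm{Var}_h\langle\xi,\delta-\tilde\delta\rangle\le2\sum_jv_j(\delta_j-\tilde\delta_j)^2=o(t^{-2})$. The triangle inequality for standard deviations completes (7). □

Fix $h_0$ so small that, for $h\le h_0$, both (8) and $-\log\varphi_x(h)>\ell(t(h))$ hold. For $h>h_0$ set $t(h)=0$. Then (8) holds for all $h$, after changing the constants. Indeed, for $h>h_0$ we have $P_h\le\mu/\varphi_x(h_0)$. So a linear form that is standard normal under $\mu$ has bounded density and bounded second moment under $P_h$.

**Lemma 4:** *There are $M_0,c>0$ such that $P\{V\ge c\}\to1$ whenever $N\to\infty$ and $N\ge M_0D(t(h))$.*

**Proof of Lemma 4:** Let $R^2=\|\delta+\sum_iw_i\xi_i\|^2$ be the minimum in (2). We show that $R$ is small, and that weights of small norm cannot make it so small.

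Write $\xi_{ij}=\langle\xi_i,e_j\rangle$. Given numbers $\omega_j$, put
$$r_0=\Big(\sum_j\omega_j^2\lambda_j\Big)^{1/2}+\Big(N\sup_j\omega_j^2\lambda_j\Big)^{1/2}.$$
Under $P_h$, any finite set of scores has a log-concave density with respect to its Gaussian law, by Borell's inequality. Apply Hargé's inequality to the matrix $(\omega_j\xi_{ij})$ with $\Psi=(\|\cdot\|-r_0)_+$. The Gaussian matrix bounds give $E\Psi\le r_0/\sqrt N$. This extends to infinitely many columns by monotone convergence. Hence
$$P\big\{\|(\omega_j\xi_{ij})\|>2r_0\big\}\le N^{-1/2}.\tag{11}$$

*Upper bound for $R$.* Let $q=\lfloor\varepsilon_0N\rfloor$, and let $\mathbf C$ be the matrix with rows $(1,\xi_{i1}/\sqrt{v_1},\dots,\xi_{iq}/\sqrt{v_q})$. We use the small ball method of Koltchinskii and Mendelson (2015).

The product of a row with a unit vector is log-concave or constant, with second moment at least $c_1$ by (8). By the Paley–Zygmund inequality, its square exceeds $c_1/2$ with probability at least an absolute constant. These events form a class of VC dimension $O(q)$. So we can fix $\varepsilon_0>0$ such that $\mathbf C'\mathbf C\succeq cN\mathbf I$ with probability tending to one.

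Put $\mathbf y=(1,-\delta_1/\sqrt{v_1},\dots,-\delta_q/\sqrt{v_q})'$. Since $\tilde\delta_j^2/v_j\le z_j^2$, (A5) and (8) give $\|\mathbf y\|^2\le CN$. The weights $\mathbf w^*=\mathbf C(\mathbf C'\mathbf C)^{-1}\mathbf y$ therefore satisfy $\|\mathbf w^*\|\le C$. They sum to 1, and the first $q$ coordinates of $\delta+\sum_iw_i^*\xi_i$ vanish.

Summing over dyadic blocks, (A4) and (A5) give $\sum_{j>q}\lambda_j(1+z_j^2)\le Cq\lambda_q$. By (8), also $\sum_{j>q}\delta_j^2\le Cq\lambda_q$. Using (11) with $\omega_j=1_{\{j>q\}}$ and the minimality of $\mathbf w$, we obtain
$$R^2\le CN\lambda_q\tag{12}$$
with probability tending to one.

*Lower bound for $R$ when $V$ is small.* Let $p=\lfloor\varepsilon N\rfloor$ with $\varepsilon<\varepsilon_0/2$, and take $M_0=4/\varepsilon$. For large $N$ we have $p\ge2D$, so $g_j\le D/j\le1/2$ when $j>p$. By (A5), (8) and $v_j\le\lambda_j$,
$$\Big(\sum_{p<j\le2p}\frac{\delta_j^2}{\lambda_j}\Big)^{1/2}\ge\frac12\Big(\sum_{p<j\le2p}z_j^2\Big)^{1/2}-\sqrt{C_1}\ge\frac{\sqrt p}3.$$
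By (11), the matrix $(\xi_{ij}/\sqrt{\lambda_j})_{i\le N,\,p<j\le2p}$ has norm at most $4\sqrt N$ with probability tending to one. On this event, $V\le p/(576N)$ implies
$$R^2\ge\lambda_{2p}\big(\sqrt p/3-4\sqrt{NV}\big)^2\ge p\lambda_{2p}/36.$$
Together with (12) and $\lambda_q\le C_0(2p/q)^{\alpha_0}\lambda_{2p}$, this gives $\varepsilon\le C\varepsilon^{\alpha_0}$, where $C$ does not depend on $\varepsilon$. Since $\alpha_0>1$, we can fix $\varepsilon$ so small that this is false. Then $V>p/(576N)\ge\varepsilon/1152$ with probability tending to one. □

We can now prove the results of Sections 3 and 4.

**Proof of Theorem 1:** The statements on $d(h)$ and $V_n$ follow from Lemmas 1 and 2.

If $m$ is Lipschitz near $x$, the Cauchy–Schwarz inequality and Lemma 1(i) bound the bias in (3) by
$$|E_hm-m(x)|+\sqrt{V_n}\Big(\sum_{i\le N}(m(X_i)-E_hm)^2\Big)^{1/2}=O(h)+O_P\big(\sqrt{V_nks}\big).$$
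This is $O_P(h)$, because $ks=kT/d(h)$ and $T\le h^2$.

If $m$ is continuous at $x$, the bias is at most $\sqrt{NV_n}\,\sup_{\|y-x\|\le h}|m(y)-m(x)|$. This tends to 0 in probability, since $NV_n=O_P(1)$ when $k^2=O(d(h))$.

It remains to exhibit the bandwidths. The function $\varphi_x$ is continuous and vanishes at 0. Choose $h'_n$ with $\varphi_x(h'_n)=n^{-1/2}$, so that $h'_n\to0$ by (A3). Then choose $h\le h'_n$ such that
$$k=\min\Big\{\sqrt n,\ \inf_{0<r\le h'_n}d(r)^{1/2}\Big\}.$$
This sequence satisfies all the conditions. □

**Proof of Theorem 2:** Let $k\to\infty$, write $t=t(h)$, and put $M=2M_0$. The choice of $h_0$ ensures that $t<t_n$ once $k\ge1$. Thus $D(t)\le D_n$, and Lemma 4 gives (ii) along the indices with $k>MD_n$.

Now suppose that $k\le MD_n$. Since $A(r/2)\ge A(r)/4$, (5) gives
$$\ell(t_n)-\ell(yt_n)\ge cD_n\log(1/y),\qquad 1/2\le y<1.\tag{13}$$
In particular $D_n=O(\log n)$, so $\varphi_x(h)\to0$ and $h\to0$. By (6),
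$$0<\ell(t_n)-\ell(t)=\log k+\tfrac12\log A(t)+O(1)=O(\log D_n).$$
Comparison with (13) shows that $t/t_n\to1$.

Between $t$ and $t_n$, each $g_j$ and each $1-g_j$ changes by a factor at most $t_n/t$. Hence $D(t)\sim D_n$, $\kappa(t)\sim\kappa_n$ and $h^2\asymp D_n/t_n$. By (7), $d(h)\ge cD_n$. Since $\sqrt k/D_n\le M/\sqrt k$, (7) also gives
$$1/k+k\kappa^*(h)\sim1/k+k\kappa_n.$$
Lemma 2 now yields the variance formula in (i) and the rest of (ii). The bias bound in (i) comes from Theorem 1.

To prove (iii), put $r_n=1/D_n+\sqrt{\kappa_n}$, which tends to 0 by (5). We claim that $P\{V_n\ge cr_n\}\to1$ for every bandwidth sequence, with $c$ independent of the sequence. Along subsequences with $k\to\infty$ this follows from (ii), because
$$1/k+k\kappa_n\ge\max\{1/(MD_n),\,2\sqrt{\kappa_n}\}\qquad\text{for }k\le MD_n.$$
Along subsequences with bounded $k$ it follows from $V_n\ge1/N$ and $N=O_P(1)$.

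It remains to show that $\limsup r_n\sqrt{\log n}>0$. Suppose the contrary. By (13), $t_{n+1}/t_n\to1$, so as $t\to\infty$,
$$\kappa(t)=o(1/\ell(t)),\qquad D(t)^2/\ell(t)\to\infty.$$
Put $A_x=\sum_jg_j^2z_j^2$. Then $tA_x'=2B$ and $t\ell'=(A+2B)/2$, while $A_x\asymp A\asymp D$ by (5). Therefore
$$\frac{d\log A_x}{d\ell}=\frac{4B}{A_x(A+2B)}=\frac{4\kappa D^2}{AA_x}=o(1/\ell).$$
Integration gives $\log A_x=o(\log\ell)$. This contradicts $D^2/\ell\to\infty$. □

**Proof of the corollary:** We first show that, in both models,
$$\kappa_n\sim\frac{\theta^2}{4\log n},\qquad \frac{D_n}{\sqrt{\log n}}\to\infty.\tag{14}$$

In Model 1, Riemann sums give $\sum_jg_j^r\sim(Ct)^{1/\alpha}I_r$, where $I_r=\int_0^\infty(1+y^\alpha)^{-r}dy$. Integration by parts gives $I_{r+1}=(1-1/(\alpha r))I_r$. With (5), we obtain
$$A\sim\theta D,\qquad B\sim\frac A{2\alpha},\qquad \ell\sim\frac{(\alpha+1)A}2,\qquad \kappa\sim\frac{\theta^2}{2(\alpha+1)A}\sim\frac{\theta^2}{4\ell}.$$
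Thus $D_n\asymp\log n$ and $D_n/t_n\asymp(\log n)^{1-\alpha}$, and (14) holds.

In Model 2 put $\tau=\log t$ and $B_0=\sum_jg_j^2(1-g_j)$. The summands of $D$, $A$ and $B_0$ are bounded and monotone or unimodal in $j$. So the sums differ from the corresponding integrals by $O(1)$. The substitution $y=j^\gamma-\tau$ gives
$$D\sim A\sim\tau^{1/\gamma},\qquad B_0\sim\frac{\tau^{1/\gamma-1}}\gamma\int_{-\infty}^\infty\frac{e^y\,dy}{(1+e^y)^3}=\frac{\tau^{1/\gamma-1}}{2\gamma}.$$
If $x$ has the law of $X$, Bernstein's inequality gives $P\{|B/B_0-1|>\varepsilon\}\le2e^{-c_\varepsilon B_0}$. These bounds are summable along $\tau=\sqrt r$, $r=1,2,\dots$, and the ratios of consecutive values of $t$ on this grid tend to 1. By the Borel–Cantelli lemma, $B\sim B_0$ for almost every $x$. Consequently
$$\ell\sim\frac{\gamma\,\tau^{1+1/\gamma}}{2(1+\gamma)},\qquad \kappa\sim\frac{\tau^{-1-1/\gamma}}{2\gamma}\sim\frac{\theta^2}{4\ell}.$$
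Thus $D_n\asymp(\log n)^{1/(1+\gamma)}$ and $D_n/t_n=o((\log n)^{-1/2})$, and (14) holds again.

Statement (ii) follows from (14), these bounds on $D_n/t_n$, and Theorem 2(i).

For (i) and (iii), by passing to subsequences it suffices to consider three cases.

- If $k$ is bounded, then $V_n\ge1/N$ with $N=O_P(1)$. The bound in (i) holds and the estimator is not consistent.
- If $k\to\infty$ and $k/D_n\to0$, then Theorem 2(i) gives $V_n\ge(1+o_P(1))\,2\sqrt{\kappa_n}$, which is the bound in (i). In Model 1 it also gives consistency for Lipschitz $m$.
- If $\liminf k/D_n>0$, then Theorem 2(ii) gives $V_n\ge c'\min\{1,\kappa_nD_n\}$ for some $c'>0$, with probability tending to one. By (14) this is of larger order than $(\log n)^{-1/2}$. In Model 1 it is bounded away from zero. □
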